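# Bounding the discrepancy of a hypergraph by its degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahrokhi showed that degeneracy can replace maximum degree in bounds on the trace function of a hypergraph. We ask whether it can do so in the Beck–Fiala theorem. It cannot, and we measure the failure. For $2\le d\le\sqrt n$, the largest discrepancy of an $n$ vertex hypergraph of degeneracy at most $d$ is $\Omega(\sqrt d\log n/\sqrt{\log d})$ and $O(\sqrt d\log n)$. This upper bound comes from partial colouring, and our main result is that it is not tight: when $\log^{10}n\le d\le n$, it can be divided by $\log^{1/3}d$. In the same range it can be divided by $\sqrt{\log d}$ if the hypergraph is represented by a labelled tree with $O(\log n)$ branchings on each path. Our lower bound examples are of this kind.

## 1 Introduction and Summary

Let $H=(V,E)$ be a hypergraph with $n\ge 2$ vertices and maximum degree $\Delta(H)$. For $S\subseteq V$, the *restriction* $H[S]$ has vertex set $S$, and its edges are the distinct *traces* $e\cap S$, $e\in E$. Following Shahrokhi [S], the *degeneracy* $\hat\delta(H)$ is the largest minimum degree of a restriction. The *trace function* $T[H,k]$ is the largest number of nonempty traces on $k$ vertices.

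For $x\in\mathbb R^V$ write $x(S)=\sum_{t\in S}x_t$. A *colouring* is a vector $x\in\{-1,1\}^V$, and the *discrepancy* of $H$ is
$$\operatorname{disc}(H)=\min_x\max_{e\in E}|x(e)|,$$
where $x$ ranges over colourings. We write $[t]=\{1,\dots,t\}$. Logarithms are to base 2, and $C$ denotes absolute constants.

Shahrokhi proved that $T[H,k]\le\hat\delta(H)\,k$, where the earlier bound had used $\Delta(H)$. Discrepancy is also controlled by maximum degree. Beck and Fiala [BF] proved $\operatorname{disc}(H)<2\Delta(H)$, and Guo, Fang and Lu [GFL] recently obtained $O(\sqrt{\Delta(H)})$; see also [KL]. What remains of these bounds if only the degeneracy is small?

Let $\operatorname{disc}(n,d)$ be the largest discrepancy of a hypergraph with at most $n$ vertices and degeneracy at most $d$. For $d=1$ it equals 1 (Remark 1.1), so we assume $d\ge2$. We prove
$$\frac{\sqrt d\,\log n}{80\sqrt{\log d}}\le \operatorname{disc}(n,d)\le C\sqrt d\,\log n\qquad\text{if } d\le\sqrt n. \tag{1}$$
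Thus the order is $\log n$ for every fixed $d\ge2$. Our main result improves the upper bound for large $d$:
$$\operatorname{disc}(n,d)\le \frac{C\sqrt d\,\log n}{\log^{1/3}d}\qquad\text{if }\log^{10}n\le d\le n. \tag{2}$$
For example, for large $d$ the order of $\operatorname{disc}(d^2,d)$ lies between $\sqrt d\log^{1/2}d$ and $\sqrt d\log^{2/3}d$, whereas partial colouring gives $\sqrt d\log d$.

For $\log^{10}n\le d\le\sqrt n$, the lower bound in (1) is the exact order among hypergraphs represented by $d$-trees (defined below) with at most $\log n$ branchings on each path. For general hypergraphs in this range a gap of $\log^{1/6}d$ remains, which we do not close.

### 1.1 Connections to trace functions

A linear trace function is known to give discrepancy $O(\log^{5/2}n)$ [MWW], with a constant depending on the slope. Three permutations show that $\Omega(\log n)$ can occur [NNN]. Grobler et al. [G] bound the discrepancy of a neighbourhood hypergraph by the degeneracy of the underlying graph, which is a different parameter. We know of no earlier study of discrepancy in terms of $\hat\delta$.

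The upper bound in (1) is a routine adaptation of the $O(\sqrt d\log n)$ bound for $d$ permutations [SST]. For $d=2$ our example is a variant of the tree examples of Hoffman and Pálvölgyi, described in [M]. What is new is the dependence on $d$: the lower bound for growing $d$, and the upper bounds that go below partial colouring.

### 1.2 Connections to prefix discrepancy

If $H$ has vertex set $[n]$, the prefixes $e\cap[t]$ of its edges form a hypergraph of degeneracy at most $d=\Delta(H)$. For these hypergraphs Altschuler and Tikhomirov [AT] obtain discrepancy $O(\sqrt d)$ once $d\ge(\log n)^{1+o(1)}$. By (1), this does not extend to degeneracy. Bansal et al. [BJ] bound discrepancy along the paths of a tree, but they choose a separate sign at every node. In our trees, up to $d$ nodes must share one sign.

We use a functional form of Banaszczyk's transform [B1], together with his device of imposing the constraints at every step [B2]. Convex order versions of his theorem appear in [E]. The use of compactly supported densities, and the test of their curvature along a vector, come from [SV] and [AT]. Our addition is to let the width of each coordinate depend on the values of its ancestors.

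Section two proves the main lemma. Section three derives the upper bounds, and Section four gives the lower bound. We first describe degeneracy in terms of trees.

A *$d$-tree* on $[n]$ is a rooted tree whose non-root nodes have labels in $[n]$, such that labels strictly increase down every path and each label is used at most $d$ times. Let $e(u)$ be the set of labels on the path from the root to the node $u$. The tree *represents* $H$ if every edge of $H$ is of the form $e(u)$. A *branching* is a node with at least two children.

**Theorem 1.1.** *One has $\hat\delta(H)\le d$ if and only if, for some numbering of its vertices, $H$ is represented by a $d$-tree.*

**Proof.** Suppose $\hat\delta(H)\le d$. Number the vertices from $n$ downwards so that $t$ has minimum degree in the restriction to $[t]$; this is the peeling order of [S]. Take as nodes the distinct sets $e\cap[t]$, with root $\emptyset$. Give a nonempty set $u$ the label $\max u$ and the parent $u\setminus\{\max u\}$. The nodes labelled $t$ are the traces on $[t]$ that contain $t$, so there are at most $d$ of them.

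Conversely, let $S\neq\emptyset$ and $t=\max S$. Every trace on $S$ containing $t$ equals $e(u)\cap S$ for a node $u$ labelled $t$. So $t$ has degree at most $d$ in $H[S]$. $\Box$

**Remark 1.1.** For $d=1$, colouring the labels by the parity of their depth gives discrepancy at most 1.

## 2 Main lemma

We begin with the choice of a single sign. For $f:\mathbb R^N\to\mathbb R$ and $v\in\mathbb R^N$, define
$$(f*v)(z)=\min_{|s|\le2}\max\{f(z+(s-1)v),\ f(z+(s+1)v)\}.$$
Call $f$ *$v$-Lipschitz* if $|f(z+sv)-f(z)|\le|s|$ for all $z$ and $s$. Given a density $\mu$, call a point $z$ *flat* if
$$\mu(z+sv)\,\mu(z-sv)\ge\mu(z)^2/4\qquad\text{for } s=3 \text{ and } s=6 .$$

**Lemma 2.1.** *Let $f$ be convex and $v$-Lipschitz, and let $g=f*v$. Then $g$ is convex and $g(z)\ge\min\{f(z+v),f(z-v)\}$. If $Z$ is a bounded random vector with density $\mu$, then*
$$\mathbb E\,g(Z)\le\mathbb E f(Z)+\Pr(Z\text{ is not flat}).$$

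**Proof.** The maximum defining $g$ is jointly convex in $(z,s)$, so $g$ is convex. For $|s|\le2$ the interval $[s-1,s+1]$ contains $1$ or $-1$, which gives the lower bound on $g$.

Put $\eta=g-f$. Taking $s=0$ shows that $\eta\le1$. We claim that
$$\eta(z)>0\quad\Longrightarrow\quad \eta(z+yv)\le-\eta(z)/2\ \text{ whenever }|y|\ge3. \tag{3}$$
Write $F(y)=f(z+yv)$. By symmetry assume $y\ge3$. The choice $s=1$ gives $g(z)\le\max\{F(0),F(2)\}$, and hence $F(2)\ge F(0)+\eta(z)$. By convexity,
$$F(y-3)\le F(y-1)\qquad\text{and}\qquad F(y)-F(y-1)\ge\eta(z)/2 .$$
The choice $s=-2$ at the point $z+yv$ now gives $g(z+yv)\le F(y-1)\le F(y)-\eta(z)/2$. This proves (3).

Let $I=\{z:\eta(z)>0\}$. By (3), the sets $I+3jv$, $j\in\mathbb Z$, are pairwise disjoint. Since $\eta\le0$ outside $I$, (3) also gives
$$\int\eta\,\mu\ \le\ \int_I\eta(z)\Big(\mu(z)-\frac12\sum_{j=\pm1,\pm2}\mu(z+3jv)\Big)\,dz .$$
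At a flat point the bracket is at most 0, by the inequality of arithmetic and geometric means. Elsewhere it is at most $\mu(z)$. As $\eta\le1$, the lemma follows. $\Box$

A *block forest* is a rooted forest whose nodes, called *blocks*, are subsets of $[n]$, such that every element of a block is smaller than every element of its proper descendants. A *chain* is the union of the blocks on a path that starts at a root. Different blocks may be equal as sets, and the same holds for members of the family $\mathcal P$ below.

**Lemma 2.2 (Main lemma).** *Let $\mathcal P$ be a family of subsets of $[n]$, and let $\mathcal B$ be a block forest with at most $h$ blocks on every path from a root. Suppose each vertex lies in at most $d$ members of $\mathcal P$, in at most $D$ blocks, and in at most $K$ blocks of any one tree. Put $\ell=\log(2nD)$ and assume that*
$$\ell^4\le d\le D,\qquad 4^hK\ell^4\le D .$$
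*Then there is a colouring $x$ such that, for all $t\in[n]$, all $P\in\mathcal P$ and all chains $X$,*
$$|x(P\cap[t])|\le C\sqrt d,\qquad |x(X\cap[t])|\le C\sqrt{Dh}.$$

Bounding each block separately by $O(\sqrt D)$ would give $O(h\sqrt D)$ for a chain. The lemma saves a factor $\sqrt h$, with no union bound over chains.

**Proof.** Delete all empty blocks, attaching each remaining block to its nearest remaining ancestor if it has one. We work in the space with one coordinate for each $Q\in\mathcal P\sqcup\mathcal B$. Let $v_t$ be the 0/1 vector that indicates the sets containing $t$.

*Step 1: a random vector satisfying the bounds.* Let
$$\phi(u)=\frac1{1-u}+\frac1{1+u},\qquad -1<u<1 .$$
Take independent variables $U_Q$ with density proportional to $e^{-\phi}$ on $(-1,1)$. They are symmetric. Since $\phi\le8/3$ on $[-\frac12,\frac12]$, we have $\Pr(\phi(U_Q)>r)\le30e^{-r}$. In particular $c_0=\mathbb E\,\phi(U_Q)^3$ is finite.

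Let $A$ be a large absolute constant and put $R=2A\sqrt{Dh}$. We set $Z_Q=w_QU_Q$, with the following widths. For $P\in\mathcal P$, let $w_P=A\sqrt d$. For blocks, proceeding from the roots downwards, let
$$y_B=\frac1R\sum_{B'\text{ a proper ancestor of }B}Z_{B'},\qquad s_B=1-|y_B|,\qquad w_B=A\sqrt D\,s_B .$$
The sum of $Z$ along the path ending at $B$ is then $Ry_B^+$, where
$$y_B^+=y_B+\frac{s_BU_B}{2\sqrt h}.$$
We have $1-|y_B^+|\ge s_B/2$. Consequently $s_B\ge2^{-h}$, and every such sum has absolute value less than $R$.

The widths are rarely small. Let $\psi(y)=(1-y)^{-2}+(1+y)^{-2}$. Given $y_B$, each of the two ratios $(1\pm y_B^+)/(1\pm y_B)$ has the form $1+\xi$, with $\xi$ symmetric and $\xi^2\le1/(4h)$. Moreover,
$$\frac{(1+\xi)^{-2}+(1-\xi)^{-2}}2=\frac{1+\xi^2}{(1-\xi^2)^2}\le1+5\xi^2\qquad(\xi^2\le1/4).$$
So $\mathbb E\psi(y_B^+)\le(1+\frac5{4h})\,\mathbb E\psi(y_B)$, and therefore
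$$\mathbb E\,s_B^{-2}\le\mathbb E\psi(y_B)\le2e^{5/4}<7. \tag{4}$$

Say that a block $B$ is *present at time $t$* if $\min B\le t$. Members of $\mathcal P$ are present at all times $t\ge0$. Let $Z^t$ be obtained from $Z$ by setting the absent coordinates to zero. The proper ancestors of a block are present before it is, and each $U_Q$ is symmetric. Hence
$$\mathbb E Z^0=0,\qquad \mathbb E[Z^t\mid Z^{t-1}]=Z^{t-1}. \tag{5}$$

*Step 2: flatness.* Consider $Z^t$ in the subspace of present coordinates, which contains $v_t$. Its density there is proportional to
$$\prod_{Q\text{ present}} w_Q^{-1}e^{-\phi(z_Q/w_Q)},$$
where $w_Q$ is a function of the coordinates of the proper ancestors of $Q$. We claim that
$$\Pr(Z^t\text{ is not flat for }v_t)\le3/n. \tag{6}$$

A block containing $t$ has no proper descendant present at time $t$. Thus moving along $v_t$ changes none of the widths in this product.

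For $0\le\varepsilon\le a/2$ we have
$$\frac1{a+\varepsilon}+\frac1{a-\varepsilon}-\frac2a\le\frac{3\varepsilon^2}{a^3}.$$
Apply this with $a=1\pm u$. Whenever $\varepsilon\phi(u)\le1/2$, the points $u\pm\varepsilon$ lie in $(-1,1)$ and
$$\phi(u+\varepsilon)+\phi(u-\varepsilon)-2\phi(u)\le3\varepsilon^2\phi(u)^3 .$$
Now put
$$Y=\sum_{Q\ni t}\frac{\phi(U_Q)^3}{w_Q^2}=\frac1{A^2}\Big(\frac1d\sum_{P\ni t}\phi(U_P)^3+\frac1D\sum_{B\ni t}\frac{\phi(U_B)^3}{s_B^2}\Big).$$
Suppose $Y\le1/144$. Since $\phi\ge1$, the preceding inequality applies to every $Q\ni t$ with $\varepsilon=3/w_Q$ or $6/w_Q$. The second differences add up to at most $108Y<\ln4$, so $Z^t$ is flat.

It remains to bound $Y$. With probability at least $1-60De^{-5\ell}\ge1-1/n$, every $Q\ni t$ has $\phi(U_Q)\le5\ell$. So we may truncate $\phi$ at $5\ell$.

Group the truncated sum over blocks by trees, writing it as $\sum_iW_i$. The $W_i$ are independent, and
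$$0\le W_i\le K4^h(5\ell)^3\le M,\qquad\text{where } M=125D/\ell .$$
As $U_B$ is independent of $s_B$, (4) gives $\sum_i\mathbb EW_i\le7c_0D$. Using $e^w\le1+2w$ on $[0,1]$, we get $\mathbb E\exp(\sum_iW_i/M)\le\exp(14c_0D/M)$. Therefore
$$\Pr\Big(\sum_iW_i>(14c_0+125)D\Big)\le e^{-\ell}\le1/n .$$
The truncated sum over $\mathcal P$ has independent terms of size at most $125d/\ell$, so it obeys the same bound with $d$ in place of $D$. Choosing $A^2=288(14c_0+125)$ proves (6).

*Step 3: choosing the signs.* Let $p(z)$ be the maximum of the following numbers:

- zero;
- $|z_P|-A\sqrt d$, for $P\in\mathcal P$;
- $|z_{B_1}+\dots+z_{B_j}|-R$, for paths $B_1,\dots,B_j$ starting at a root.

The function $p$ is convex. It is $v_t$-Lipschitz for every $t$, because the blocks on a path are disjoint. By Step 1, $p(Z^t)=0$ for every $t$.

Define $f_n=p$ and, for $t=n,\dots,1$,
$$g_t=f_t*v_t,\qquad f_{t-1}=\max\{g_t,p\}.$$
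All these functions are nonnegative and convex. They are $v_s$-Lipschitz for every $s$, since translations, maxima and minima preserve this property. Using in turn $p(Z^{t-1})=0$, Jensen's inequality with (5), and Lemma 2.1 with (6), we obtain
$$\mathbb Ef_{t-1}(Z^{t-1})=\mathbb Eg_t(Z^{t-1})\le\mathbb Eg_t(Z^t)\le\mathbb Ef_t(Z^t)+3/n .$$
Hence $f_0(0)\le\mathbb Ef_0(Z^0)\le3$.

Start from $S_0=0$. By Lemma 2.1, we can successively choose signs $x_t$ so that $S_t=S_{t-1}+x_tv_t$ satisfies
$$f_t(S_t)\le g_t(S_{t-1})\le f_{t-1}(S_{t-1}).$$
Then $p(S_t)\le f_t(S_t)\le3$ for every $t$. The $Q$ coordinate of $S_t$ is $x(Q\cap[t])$, so this is the assertion. $\Box$

## 3 Applications to upper bounds

We first record what partial colouring gives. We use the following theorem of Lovett and Meka [LM], with their approximation parameter sent to zero by compactness.

*Let $x\in[-1,1]^k$ and $a_1,\dots,a_N\in\mathbb R^k$, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le k/16$. Then some $x'\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|\langle x'-x,a_j\rangle|\le c_j\|a_j\|_2$ for all $j$.*

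**Theorem 3.1.** *If $\hat\delta(H)\le d$, then $\operatorname{disc}(H)\le C\sqrt d\log n$.*

**Proof.** Start from $x=0$. It suffices to halve the set $S$ of coordinates different from $\pm1$ while changing each edge sum by $O(\sqrt d)$. Let $k=|S|$. Represent $H[S]$ by a $d$-tree, which has at most $dk$ non-root nodes.

For each $i\ge0$ there is a set $M_i$ of at most $dk2^{-i}$ non-root nodes such that every node lies at distance less than $2^i$ below the root or a member of $M_i$. Indeed, while a deepest remaining node has depth at least $2^i$, select its ancestor at distance $2^i-1$ and delete that ancestor's subtree. Each deletion removes at least $2^i$ nodes. The set $M_0$ consists of all non-root nodes.

Let $J=\lceil\log(32d)\rceil$. For $i<J$ and $u\in M_i$, let $u'$ be the nearest node at or above $u$ that is the root or lies in $M_{i+1}$. The set $e(u)\setminus e(u')$ has fewer than $2^{i+1}$ elements. Give its indicator vector the threshold $c_i=4\sqrt{(J-i)\ln4}$. For $u\in M_J$, give the indicator of $e(u)$ the threshold 0. The required condition holds because
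$$\sum_{i=0}^Jdk\,2^{-i}4^{i-J}\le2dk\,2^{-J}\le k/16 .$$
Each edge of $H[S]$ is a disjoint union of these sets, at most one for each $i$. Its sum therefore changes by at most $\sum_{i<J}c_i2^{(i+1)/2}=O(\sqrt d)$. $\Box$

For the rest of this section assume $\log^{10}n\le d\le n$, and let $\mathcal T$ be a $d$-tree representing $H$. The next two theorems follow from Theorem 3.1 when $d<2^{80}$, so assume also $d\ge2^{80}$. Put $b=\lfloor\frac1{14}\log d\rfloor$. For $D\le d^2$ we then have
$$2^{7b}\le\sqrt d,\qquad \log^4(2nD)\le256\log^4n\le\sqrt d. \tag{7}$$

Let $\lambda(u)$ be the number of leaves in the subtree of $u$. The *level* of $u$ is $\lfloor\log\lambda(u)\rfloor$, and its *band* is $\lfloor\text{level}/b\rfloor$. Levels do not increase down a path, and they are at most $\log(dn)\le2\log n$. We identify a set of nodes on a downward path with its set of labels.

**Observation 3.1.** *In a connected set of nodes of one band, each label occurs at most $2^b$ times.*

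Indeed, in band $i$, nodes with the same label have disjoint subtrees, each with at least $2^{ib}$ leaves. The top node of the set has fewer than $2^{(i+1)b}$ leaves below it.

**Theorem 3.2.** *Let $\log^{10}n\le d\le n$. If $H$ is represented by a $d$-tree with at most $\kappa$ branchings on every path from the root, then*
$$\operatorname{disc}(H)\le \frac{C\sqrt d\,(\log n+\kappa)}{\sqrt{\log d}} .$$

**Proof.** Cutting $\mathcal T$ just below every branching splits it into paths, each of constant level. Take these paths as blocks, with the parent relation inherited from $\mathcal T$. Delete the link from a block to its parent if their bands differ, or if the number of branchings above the block is a multiple of $b$.

By Observation 3.1 and (7), Lemma 2.2 applies with $\mathcal P$ empty, $D=d$, $K=2^b$ and $h=b$. Every edge is a disjoint union of at most $1+(2\log n+\kappa)/b$ sets of the form $X\cap[t]$, with $X$ a chain. Each of them contributes $O(\sqrt{db})$. $\Box$

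In a general tree, one path may carry a great many branchings. We separate these according to the size of the subtree that branches off.

**Theorem 3.3.** *If $\hat\delta(H)\le d$ and $\log^{10}n\le d\le n$, then*
$$\operatorname{disc}(H)\le\frac{C\sqrt d\,\log n}{\log^{1/3}d}.$$

**Proof.** Let $m=\lceil b^{1/3}\rceil$. A node has at most one child of its own level. So the maximal connected sets of nodes of equal level are downward paths, which we call *strands*. Let $\mathcal P$ be the family of strands. Each vertex lies in at most $d$ of them.

A strand $Q$ that does not contain the root hangs from a node of a parent strand $P$. Let $\gamma(Q)\ge1$ be the difference of their levels. Call $Q$ *new* if its band differs from that of $P$. Otherwise call it *near* if $\gamma(Q)\le m$, and *far* if $\gamma(Q)>m$.

*Blocks.* Fix a strand $P$ of level $j$. List its near children $Q_1,Q_2,\dots$ by the position at which they hang, from top to bottom, breaking ties arbitrarily. Put
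$$\omega_i=2^{m-\gamma(Q_i)},\qquad\sigma_i=\omega_1+\dots+\omega_i .$$
Their subtrees are disjoint, so $\sum_i2^{j-\gamma(Q_i)}<2^{j+1}$. Thus every $\sigma_i$ is less than $2^{m+1}$.

Let $k_i$ be the multiple of $\omega_i$ in $(\sigma_{i-1},\sigma_i]$. It has at most $\gamma(Q_i)+1$ ones in binary. For $u\in P$, let $\pi(u)$ be the sum of $\omega_i$ over those $Q_i$ that hang from nodes strictly above $u$. Then $\pi$ is nondecreasing down $P$, and
$$\pi(u)<k_i\iff u\text{ is at or above the node from which }Q_i\text{ hangs}. \tag{8}$$
Indeed, $\pi(u)\le\sigma_{i-1}$ for such nodes, and $\pi(u)\ge\sigma_i$ for the others.

For $1\le k<2^{m+1}$, let $k^-$ be $k$ with its lowest binary one changed to zero, and define
$$B(P,k)=\{u\in P:\ k^-\le\pi(u)<k\}.$$
The intervals $[k^-,k)$ of any one length are disjoint, and there are $m+1$ possible lengths. So each node lies in at most $m+1$ blocks.

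*The forest.* Working from the root downwards, assign to each strand $Q$ an *entry block* as follows.

- If $Q$ is new or contains the root, it has no entry block.
- If $Q$ is the near child $Q_i$ of $P$, its entry block is $B(P,k_i)$.
- If $Q$ is a far child of $P$, it inherits the entry block of $P$, if there is one.

The parent of $B(P,k)$ is $B(P,k^-)$ when $k^->0$. When $k^-=0$, the parent is the entry block of $P$; if there is none, $B(P,k)$ is a root.

The block $B(P,k)$ and its ancestors within $P$ partition $\{u\in P:\pi(u)<k\}$, and their number is the number of binary ones in $k$. By (8) and induction, all nodes of an entry block and of its ancestors lie above the strand being entered. Hence nodes of a block lie strictly above the nodes of its proper descendants. Since labels increase down $\mathcal T$, we have a block forest.

A path in this forest uses at most $m+1$ blocks of its last strand. In each earlier strand it uses at most $\gamma(Q)+1\le2\gamma(Q)$ blocks, where $Q$ is the near child through which it leaves. These values $\gamma(Q)$ add up to at most $b-1$, because the path stays in one band. So the path has at most $3b$ blocks.

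Each tree of the forest lies in a connected set of nodes of one band. By Observation 3.1 and (7), Lemma 2.2 applies with
$$D=(m+1)d,\qquad K=(m+1)2^b,\qquad h=3b .$$
Let $x$ be the resulting colouring.

*The edges.* The path from the root to a node $u$ meets strands $P_1,\dots,P_r$, each in an initial segment. Consider first the segments for which $P_{i+1}$ is near. By (8), those lying in one band together form a chain, namely the one ending at the entry block of the last $P_i$ in that band. This accounts for at most $1+2\log n/b$ chains.

For every other segment, either $i=r$, or $P_{i+1}$ is new or far. There are at most $1+2\log n/b+2\log n/m$ such segments, and each has the form $P_i\cap[t]$. As $m\le b\le\log n$, we conclude that
$$|x(e(u))|\le C\,\frac{\log n}{b}\sqrt{mdb}+C\,\frac{\log n}{m}\sqrt d=O\Big(\frac{\sqrt d\,\log n}{b^{1/3}}\Big).\qquad\Box$$

## 4 Lower bounds

We first show that doubling the degeneracy makes discrepancies add.

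**Lemma 4.1.** *Let $G$ have $N$ vertices, at most $m$ edges and discrepancy at least $\beta$, and let it be represented by an $r$-tree. For every $p\ge1$, some $2r$-tree on at most $N\sum_{i<p}(2m)^i$ labels represents a hypergraph of discrepancy at least $p\beta/2$.*

**Proof.** We build the tree together with generations $0,\dots,p$ of ordered pairs of nodes. Generation 0 is the single pair (root, root).

For each pair $(u,u')$ in generation $i<p$, take $N$ new vertices, numbered after all previous ones. Attach two copies of the tree of $G$ on these same vertices, identifying their roots with $u$ and $u'$ respectively. For an edge $e$ of $G$, let $u_e$ and $u'_e$ be the nodes representing it in the two copies. Put $(u_e,u')$ and $(u,u'_e)$ in generation $i+1$.

Generation $i$ has at most $(2m)^i$ pairs, and each label is used at most $2r$ times. Take all sets $e(u)$ as edges.

Fix a colouring $x$. Among the vertices assigned to a pair $(u,u')$, some edge $e$ of $G$ has $|x(e)|\ge\beta$. Move to $(u_e,u')$ if $x(e)>0$, and to $(u,u'_e)$ otherwise. The difference $x(e(u))-x(e(u'))$ grows by at least $\beta$. After $p$ steps it is at least $p\beta$, which proves the lemma. $\Box$

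A single Hadamard matrix as $G$ would give only $\Omega(\sqrt d\log n/\log d)$. We gain a factor $\sqrt{\log d}$ by sharing Hadamard matrices across the levels of a binary tree. The growth of squared discrepancy down a binary tree is used in [BJ], and Li and Nikolov [LN] also combine a tree with a dense matrix.

**Theorem 4.1.** *For $2\le d\le\sqrt n$, there is a hypergraph $H$ with at most $n$ vertices and $\hat\delta(H)\le d$ such that*
$$\operatorname{disc}(H)\ge\frac{\sqrt d\,\log n}{80\sqrt{\log d}} .$$
*It is represented by a $d$-tree with at most $\log n$ branchings on every path from the root.*

**Proof.** For $d=2,3$, let $G$ consist of one vertex and one edge containing it. Apply Lemma 4.1 with $p=\lfloor\log n\rfloor$. The tree has $2^p-1$ labels and depth $p$, and the discrepancy is at least $p/2\ge\frac14\log n$.

Let $d\ge4$. Let $q$ be the largest power of two with $q\le d/4$, and put $g=\log(2q)$. Then $q>d/8$ and $\frac13\log d\le g\le\log d$. Fix a Hadamard matrix of order $q$.

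We construct lists $\mathcal L_0,\dots,\mathcal L_g$ of vectors with entries in $\{-1,0,1\}$. The list $\mathcal L_0$ consists of $q$ zero vectors. To form $\mathcal L_{i+1}$, split $\mathcal L_i$ into groups of $q$ vectors, and give each group $q$ new vertices, numbered after all previous ones. Let $w_1,\dots,w_q$ be the rows of the Hadamard matrix, placed on those vertices. Replace the $j$th member $a$ of the group by the two vectors $a+w_j$ and $a-w_j$.

For every colouring $x$ we have $\sum_j\langle w_j,x\rangle^2=q^2$. The cross terms from $a\pm w_j$ cancel, so the mean of $\langle a,x\rangle^2$ over the list grows by exactly $q$ at each step. Some $a\in\mathcal L_g$ therefore has $|\langle a,x\rangle|\ge\sqrt{gq}$.

Let the edges of $G$ be the positive and negative supports $a^+,a^-$ of the vectors $a\in\mathcal L_g$. Since $\langle a,x\rangle=x(a^+)-x(a^-)$, we have $\operatorname{disc}(G)\ge\sqrt{gq}/2$. Also $G$ has $q(2^g-1)<2q^2$ vertices and at most $4q^2$ edges.

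To represent $G$, start with the root, which represents the empty set. When $a$ is replaced by $a\pm w_j$, hang two paths, with label sets $w_j^+$ and $w_j^-$, from each of the nodes representing $a^+$ and $a^-$. Their ends represent the four new supports; an empty path ends where it starts. Each new vertex is used twice for each $j$, so this is a $2q$-tree.

Apply Lemma 4.1 with
$$p=\Big\lfloor\frac{\log n}{2\log d}\Big\rfloor\ge\frac{\log n}{4\log d}.$$
The result is a $4q$-tree, and hence a $d$-tree, on at most $(8q^2)^p\le d^{2p}\le n$ labels. By Theorem 1.1 its hypergraph has degeneracy at most $d$. Its discrepancy is at least
$$\frac{p\sqrt{gq}}4\ge\frac{\log n}{16\log d}\sqrt{\frac{d\log d}{24}}\ge\frac{\sqrt d\,\log n}{80\sqrt{\log d}} .$$
Finally, a path from the root to a leaf is made of at most $pg\le\log n$ of the hanging paths, and it branches only at nodes from which these hang. $\Box$

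Theorems 3.1 and 4.1 give (1), and Theorem 3.3 gives (2). Theorems 3.2 and 4.1 give the following exact order.

**Corollary 4.1.** *Let $\log^{10}n\le d\le\sqrt n$. Among hypergraphs represented by a $d$-tree on $[n]$ with at most $\log n$ branchings on every path from the root, the largest discrepancy is*
$$\Theta\big(\sqrt d\,\log n/\sqrt{\log d}\big).$$

**Remark 4.1.** We do not know whether the exponent $1/3$ in Theorem 3.3 can be raised to $1/2$, or whether its hypothesis $d\ge\log^{10}n$ can be removed. The loss in the exponent comes from placing each node in up to $m+1$ blocks. The proofs of Theorems 3.2 and 3.3 are existential, and we do not claim an efficient algorithm.
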